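# How much data a noisy channel needs to make language compositional

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a signaling game in which objects have $K$ features with $d$ values each, messages are $K$ symbols from a $d$-letter alphabet, the channel is symmetric, and the loss counts wrongly decoded features. Compositional languages are known to be optimal when all $d^K$ objects are equally likely. We ask how small a random training set can be if the agents are unrestricted, and hence free to memorize. Fix $d$ and the noise level, let $C$ and $V$ be the capacity and dispersion of the channel, and let $K\to\infty$. For every $\eta\in(0,1)$, a sample of $\exp(KC+(1+\eta)\sqrt{VK\log K})$ objects suffices, with high probability, to make every optimal language exactly compositional on the training set. The constant is sharp if $C\ge\frac12\log d$, or if two of the training objects are conditioned to differ in exactly two features. In those cases, with $1-\eta$ in place of $1+\eta$, a language with one homonym beats every compositional language.

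## 1. Introduction

Noise can make compositional communication optimal, because a corrupted symbol of a compositional message damages only one feature. Kuciński et al. (2020, Lemma 1) proved this for a signaling game with a symmetric channel. Kuciński et al. (2021) showed that no other one-to-one language is optimal.

In both results, the receiver must invert a bijection defined on the whole feature space. It therefore cannot exploit the fact that some objects never occur. A trained receiver can. It may treat the messages of the training objects as a codebook and correct errors by looking them up. The sender then has a reason to depart from compositionality.

Our main contribution is to determine how much data removes this incentive. For $C\ge\frac12\log d$, the number $n^*$ of random training objects needed to make every optimal language compositional satisfies

$$\log n^*=KC+(1+o(1))\sqrt{VK\log K}\qquad(K\to\infty).$$

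The upper bound holds at every noise level below chance. For example, with four values per feature and noise $0.1$, roughly $2.59^K$ of the $4^K$ objects are needed. Thus an exponentially small fraction of the feature space forces compositionality without a single exception, and with no restriction on the agents' architecture.

Section 2 reviews earlier work, Section 3 defines the game, and Section 4 states the results. Section 5 lists what remains open. Appendix A proves a rigidity lemma, Appendix B the upper bound, and Appendix C the lower bounds.

## 2. Related work

Nowak & Krakauer (1999) proposed noise as a source of linguistic structure. Nowak et al. (2000) found, in a population model, that syntax pays off only when there are enough events to describe. The theorems closest to ours are those of Kuciński et al. (2020; 2021), discussed above. Resnick et al. (2020) and Chaabouni et al. (2020) studied memorization and generalization in emergent languages experimentally. The former note that a noiseless channel permits memorization once there are as many messages as training objects.

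In information theory, a compositional language is called uncoded transmission. For a uniform source on the whole feature space, it is optimal among all encoders and decoders (Gastpar et al. (2003), Kostina & Verdú (2013), Jose & Kulkarni (2017)). These results do not cover a sparse training set, on which the optimal receiver no longer decodes symbol by symbol. The dispersion $V$ also governs the second-order term in channel coding (Polyanskiy et al. (2010)).

Several of our tools are borrowed. We cover the set of receivers by random sampling, as in channel resolvability (Han & Verdú (1993)), and localize the resulting bound as in Bartlett et al. (2005). The rigidity lemma is in the spirit of Friedgut et al. (2002). Its proof uses self-correction (Blum et al. (1993)) and an agreement argument of the kind found in Dinur & Steurer (2014).

## 3. Method

**Noise** Fix $d\ge2$ and $0<\varepsilon<1-1/d$. Objects and messages both belong to $\mathcal F=\{1,\dots,d\}^K$. Put $N=d^K$ and write $|x-y|$ for the Hamming distance. Independently at each position, the channel keeps a symbol with probability $1-\varepsilon$ and otherwise replaces it with a uniformly chosen different one. Define

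$$\lambda=\frac{(d-1)(1-\varepsilon)}{\varepsilon}>1,\qquad \theta=1-\varepsilon-\frac{\varepsilon}{d-1}>0,$$

$$C=\log d+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{\varepsilon}{d-1},\qquad V=\varepsilon(1-\varepsilon)\log^2\lambda .$$

A message $s$ is received as $y$ with probability $W_s(y)=w_{|s-y|}$, where $w_t=(1-\varepsilon)^K\lambda^{-t}$. For real $t$,

$$\log(Nw_t)=KC+(K\varepsilon-t)\log\lambda. \tag{1}$$

**Training objective** The training set $x^1,\dots,x^n$ is i.i.d. uniform on $\mathcal F$ unless stated otherwise. A language $l$ and a receiver $g$ are arbitrary maps $\mathcal F\to\mathcal F$. The loss of $l$ is the expected total number of wrong features under its best receiver:

$$\mathcal L(l)=\min_g\sum_{k=1}^n\sum_yW_{l(x^k)}(y)\,|x^k-g(y)|.$$

A language is *optimal* if it minimizes $\mathcal L$.

**Compositionality measures** A language $\phi$ is *compositional* if $\phi(x)_{p(i)}=\sigma_i(x_i)$ for a permutation $p$ of the positions and permutations $\sigma_i$ of the alphabet. These maps form a group and preserve distances, so they all have the same loss $\mathcal L_{\rm comp}$. The number of *exceptions* of $l$ is

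$$\mathrm{exc}(l)=\min_{\phi\text{ compositional}}\#\{k:l(x^k)\ne\phi(x^k)\}.$$

The conflict count of Kuciński et al. (2020) is at most $K\,\mathrm{exc}(l)$, since an exception contributes at most one conflict per position.

**Standard estimates** Limits are taken as $K\to\infty$. Implied constants depend only on $d$, $\varepsilon$ and, where it appears, $\eta$. Let $Z\sim\mathrm{Bin}(K,\varepsilon)$. If $|t-K\varepsilon|=u\sqrt{K\varepsilon(1-\varepsilon)}$ with $u=O(\sqrt{\log K})$, then

$$\mathbb P(Z=t)=\Theta(K^{-1/2}e^{-u^2/2}),\qquad \mathbb P(|Z-K\varepsilon|\ge|t-K\varepsilon|)=O(e^{-u^2/2}), \tag{2}$$

where $t$ is an integer in the first formula (Feller (1968, Chapter VII)).

We use Bernstein's inequality in the following form (Boucheron et al. (2013)). If $R_1,\dots,R_m$ are i.i.d., $|R_1|\le b$, $\mathbb E|R_1|\le\mu$ and $0<u\le\mu$, then

$$\mathbb P\Big(\Big|\frac1m\sum_jR_j-\mathbb ER_1\Big|>u\Big)\le2\exp\Big(-\frac{mu^2}{4b\mu}\Big). \tag{3}$$

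## 4. Results

**Enough data** Above the threshold, every exception has a price.

**Theorem 1.** *There is $A=A(d,\varepsilon)$ with the following property. Fix $\eta\in(0,1)$, let $K$ be large, and suppose that*

$$\log n\ge KC+(1+\eta)\sqrt{VK\log K}.$$

*Then, with probability at least $1-N^{-2}$:*

*(a) Every language satisfies $\mathcal L(l)\ge\mathcal L_{\rm comp}+e^{-A\sqrt{\log K}}\,\mathrm{exc}(l)$. In particular, $l$ is optimal if and only if it has no exceptions.*

*(b) A compositional language, paired with any receiver that is optimal for it on the training set, makes at most $K\varepsilon+o(1)$ errors in expectation on a fresh uniform object.*

**Slightly less data** The constant in Theorem 1 cannot be lowered in general.

**Theorem 2.** *Fix $\eta\in(0,1)$ and suppose that*

$$KC\le\log n\le KC+(1-\eta)\sqrt{VK\log K}.$$

*Assume either that $C\ge\frac12\log d$, or that the training set is conditioned on $|x^1-x^2|=2$. With probability $1-o(1)$, some language with one exception satisfies $\mathcal L(l)\le\mathcal L_{\rm comp}-K^{\eta/2}$.*

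The better language gives two similar objects the same message. To see why this can help, define $t_0$ by

$$Nw_{t_0}=n. \tag{4}$$

If a message suffers somewhat fewer than $t_0$ errors, its object typically outweighs all the others in the receiver's posterior and is recovered exactly. A homonym doubles this weight, which extends the radius of recovery by a constant. It saves order $K\,\mathbb P(Z=\lfloor t_0\rfloor)$ errors and creates only $O(1)$. By (2), these amounts balance when $t_0$ is $\sqrt{\log K}$ standard deviations below $K\varepsilon$.

**Corollary 3.** *Let $n^*$ be the least integer such that, for every $n\ge n^*$, with probability at least $1/2$ no optimal language has an exception. If $C\ge\frac12\log d$, then*

$$\log n^*=KC+(1+o(1))\sqrt{VK\log K}.$$

*For training sets conditioned on $|x^1-x^2|=2$, this holds for every $0<\varepsilon<1-1/d$.*

*Proof.* Combine the two theorems. The conditioning event has probability at least $1/N$, so the conclusion of Theorem 1 fails under it with probability at most $1/N$. □

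For $d=4$ and $d=5$, the condition on $C$ holds whenever $\varepsilon\le0.18$. This includes the range $[0.08,0.15]$ in which Kuciński et al. (2020) observed compositionality.

**Little data** Below capacity, no choice of distinct training objects restores the inequality in Theorem 1(a), at any noise level. This follows from the random coding argument of Shannon (1948).

**Proposition 4.** *For large $K$, every training set of $n\ge K$ distinct objects with $\log n\le KC-2\sqrt{VK\log K}$ admits a language with $\mathrm{exc}(l)\ge n/2$ and $\mathcal L(l)\le n/\sqrt K$.*

## 5. Conclusions and future work

Noise forces exact compositionality on exponentially sparse training sets. For $C\ge\frac12\log d$, we found the first two terms of the logarithm of the required sample size. For $C<\frac12\log d$, a random sample of that size typically contains no close pair, and the threshold for exact optimality without conditioning remains open.

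Our results concern global optima of the Hamming loss with many features. They do not address two-feature games, the cross-entropy loss, or the dynamics of training.

## A. Rigidity on the whole feature space

Given $l$ and $g$, define two probability distributions on $\mathcal F^2$ and an integer-valued function:

$$P(x,y)=\frac{W_{l(x)}(y)}N,\qquad Q(x,y)=\frac{W_{g(y)}(x)}N,\qquad \Delta(x,y)=|x-g(y)|-|y-l(x)|.$$

Then $P=\lambda^\Delta Q$. Since $P=Q$ on $\{\Delta=0\}$, we may put $\kappa=P(\Delta\ne0)=Q(\Delta\ne0)$. The next lemma says that if the number of wrong features almost always equals the number of wrong symbols, the language is almost compositional.

**Lemma 5.** *Let $K\ge2$. Let $\phi$ be a compositional language minimizing the fraction $\beta$ of $y\in\mathcal F$ with $g(y)\ne\phi^{-1}(y)$. Let $\alpha$ be the fraction of $x\in\mathcal F$ with $l(x)\ne\phi(x)$. Then $\alpha+\beta\le\Lambda\kappa$, where $\Lambda=e^{A_0\sqrt{\log K}}$ and $A_0=A_0(d,\varepsilon)>0$.*

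*Proof.* Let $\tau_0>0$ be a sufficiently small constant. For measures on $\mathcal F$, put

$$\mathrm{err}(\mu,\mu')=(\mu+\mu')\{y:\mu(y)\ne\mu'(y)\}\ \ge\ \|\mu-\mu'\|_1 .$$

Points at distance one are called *neighbors*. A *line* consists of $d$ points that agree outside one coordinate.

**Step 1: edges.** Suppose that $\mu'\ge\mu/\lambda$, and that $\mathrm{err}(\mu,W_s)$ and $\mathrm{err}(\mu',W_{s'})$ are at most $\tau\le\tau_0$. Every set $S$ satisfies $W_s(S)\le\lambda\mu'(S)+\tau$, so

$$W_s\{y:\mu'(y)\ne W_{s'}(y)\}\le(1+\lambda)\tau. \tag{5}$$

Hence, with $W_s$-probability $1-O(\tau_0)$, we have $W_{s'}(y)\ge W_s(y)/\lambda$, that is, $|y-s'|-|y-s|\le1$.

This difference is a sum of $|s-s'|$ independent steps. Each is $+1$ with probability $1-\varepsilon$, is $-1$ with the smaller probability $\varepsilon/(d-1)$, and is $0$ otherwise. Any sum of such steps is nonnegative with probability at least $1/2$. If $|s-s'|\ge2$, the difference is therefore at least $2$ with probability at least $(1-\varepsilon)^2/2$, a contradiction. Thus $|s-s'|\le1$.

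Apply this first to the measures $NP(\cdot,y)$. Let

$$\mathcal Y=\{y:\mathrm{err}(NP(\cdot,y),W_{g(y)})\le\tau_0\}.$$

This error has mean $2\kappa$ over $y$, so $\mathcal Y$ has density $1-O(\kappa)$. Moreover,

$$|g(y)-g(y')|\le1\quad\text{for all neighbors }y,y'\in\mathcal Y. \tag{6}$$

Next define

$$\mu_x(y)=W_{g(y)}(x)\mathbf 1(y\in\mathcal Y),\qquad \mathrm{err}(x)=\min_s\mathrm{err}(\mu_x,W_s),$$

and let $\hat l(x)$ be a minimizing $s$. The choice $s=l(x)$ shows that $\mathrm{err}(x)$ has mean $O(\kappa)$. Distinct messages satisfy $\|W_s-W_{s'}\|_1\ge2\theta$, so $\mathrm{err}(\mu_x,W_s)\le\tau_0$ implies $\hat l(x)=s$. For neighbors $x,x'$ we have $\mu_{x'}\ge\mu_x/\lambda$, so the preceding argument applies to these measures too.

Say that $y$ *fits* $x$ if $\mu_x(y)=W_{\hat l(x)}(y)$. Equivalently, $y\in\mathcal Y$ and $|x-g(y)|=|y-\hat l(x)|$.

**Step 2: squares.** Let $z^1$ differ from $z^0$ only in feature $i$, let $z^2$ differ from $z^0$ only in feature $j\ne i$, and let $z^3$ have both changes. Suppose that $\mathrm{err}(z^m)\le\tau\le\tau_0$ for $m=0,1,2$, and put $s^m=\hat l(z^m)$ for these $m$. By Step 1, $s^1$ and $s^2$ are within distance one of $s^0$. By (5), the set $F$ of $y$ fitting all three objects has $W_{s^0}(F^c)=O(\tau)$.

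We claim that *$s^1$ and $s^2$ cannot differ from $s^0$ at the same position $p$*. Suppose they do. For $y\in F$, subtracting the fitting equations gives

$$g(y)_i=z^0_i\iff y_p=s^0_p\iff g(y)_j=z^0_j .$$

The set $F$ contains a whole line in direction $p$, since otherwise $W_{s^0}(F^c)\ge\varepsilon/(d-1)$. Between two points of that line, $g$ changes in both coordinates $i$ and $j$. This contradicts (6) and proves the claim.

We can therefore apply to $s^0$ the changes made by both $s^1$ and $s^2$. The resulting message $s^3$ satisfies $W_{s^3}W_{s^0}=W_{s^1}W_{s^2}$ pointwise. Also $\mu_{z^3}\mu_{z^0}=\mu_{z^1}\mu_{z^2}$, so $\mu_{z^3}=W_{s^3}$ on $F$. Since $\mu_{z^3}\le\lambda^2\mu_{z^0}$ and $W_{s^3}\le\lambda^2W_{s^0}$, we get

$$\mathrm{err}(\mu_{z^3},W_{s^3})\le A_1\tau$$

for a constant $A_1\ge1$. If $A_1\tau\le\tau_0$, then $\hat l(z^3)=s^3$, and every $y$ fitting the first three corners fits the fourth.

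**Step 3: whole neighborhoods.** We show that $y$ usually fits all neighbors of $x$ at once. A union bound would lose a factor $K$, which is too much.

Let $r=\lfloor\sqrt{\log K}\rfloor+1$ and $D=e^r$, so that $D^r>K$. Fix $y$, put $\pi=W_{g(y)}$, and define the increasing sets

$$B_k=\{x:\mathrm{err}(x)>\tau_0A_1^{-k},\text{ or }y\text{ does not fit }x\},\qquad 0\le k\le r.$$

Let $\Gamma=\mathcal F\setminus B_r$. By Step 2, for $k<r$, a square with a corner in $B_k$ has another corner in $B_{k+1}$.

Let $\deg_S(x)$ be the number of directions in which $x$ has a neighbor in $S$. If $x\in\Gamma$ and $x'\in B_k$ are neighbors and $k<r$, then

$$\deg_{B_{k+1}}(x)\ge\deg_\Gamma(x'). \tag{7}$$

Indeed, the direction from $x$ to $x'$ counts on both sides. If $x'$ has a neighbor $x''\in\Gamma$ in another direction $j$, the fourth corner of the square through $x,x',x''$ lies in $B_{k+1}$. That corner is a neighbor of $x$ in direction $j$.

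Put $H_k=\{x\in\Gamma:\deg_{B_k}(x)\ge D^k\}$, so that $H_r$ is empty. A point of $H_k\setminus H_{k+1}$ has at least $D^k$ neighbors in $B_k$. By (7), each of them has at most $dD^{k+1}$ neighbors in $\Gamma$. The $\pi$-weights of neighbors differ by a factor at most $\lambda$, so double counting gives

$$D^k\,\pi(H_k\setminus H_{k+1})\le\lambda dD^{k+1}\pi(B_k).$$

Summing over $k$ yields $\pi(B_r\cup H_0)\le(1+r\lambda dD)\,\pi(B_r)$.

Now average over $y$, so that $(x,y)$ has law $Q$. The $Q$-probability that $y$ does not fit $x$ is $O(\kappa)$. The $x$-marginal of $Q$ is within total variation $\kappa$ of uniform. By Markov's inequality, the mean of $\pi(B_r)$ is therefore $O(A_1^r\kappa)$.

Call $x$ *regular* if $\mathrm{err}\le\tau_0$ at $x$ and at all its neighbors. Call $(x,y)$ *good* if $x$ is regular and $y$ fits $x$ and all its neighbors. Every $x\notin B_r\cup H_0$ gives a good pair. Hence

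$$Q(\text{good})\ge1-\kappa',\qquad \kappa'=e^{O(\sqrt{\log K})}\kappa. \tag{8}$$

**Step 4: a compositional language at each regular object.** Let $x$ be regular and fix $i$. By Step 1, the $d$ objects on the line through $x$ in direction $i$ have messages $\hat l(\cdot)$ at pairwise distance at most one. These messages thus agree outside one position $p$. Let $\sigma(a)$ be the symbol at $p$ when feature $i$ equals $a$.

If $y$ fits the whole line, then

$$\mathbf 1(a=g(y)_i)-\mathbf 1(\sigma(a)=y_p)$$

does not depend on $a$. It is nonnegative at $a=g(y)_i$ and nonpositive elsewhere, so it vanishes. Hence $\sigma(g(y)_i)=y_p$.

By (5), such $y$ have $W_{\hat l(x)}$-probability $1-O(\tau_0)$. Every value of $y_p$ occurs among them, so $\sigma$ is a permutation. By the claim in Step 2, different features have different positions $p$. These positions and permutations define a compositional language $\phi_x$, and $g(y)=\phi_x^{-1}(y)$ whenever $(x,y)$ is good.

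We also have $\sigma(x_i)=\hat l(x)_p$. Thus $x_i$ is the unique most likely value of $g(y)_i$ under $W_{\hat l(x)}$. It follows that $\hat l$ is injective on regular objects.

**Step 5: agreement.** Put $\Phi(\hat l(x))=\phi_x$ for regular $x$, and let $\Phi(s)$ be the identity language for all other $s$. Draw $S$ uniformly, then $Y\sim W_S$, then $S'\sim W_Y$.

A good pair satisfies $Q(x,y)=\mathbb P(S=\hat l(x),Y=y)$. By injectivity and (8), $g(Y)=\Phi(S)^{-1}(Y)$ with probability at least $1-\kappa'$. The same holds for $S'$, by symmetry.

Given $S$ and $S'$, the coordinates of $Y$ are independent and take each value with probability at least $(\varepsilon/(d-1))^2$. Two distinct compositional maps can be made to disagree by fixing at most two input coordinates. Therefore $\mathbb P(\Phi(S)\ne\Phi(S'))=O(\kappa')$.

The channel matrix is symmetric, and its eigenvalues on mean-zero functions are $\theta,\dots,\theta^K$. A set $T$ of density $q$ thus satisfies

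$$\mathbb P(S\in T,\ S'\notin T)\ge(1-\theta^2)q(1-q).$$

Summing over the level sets of $\Phi$ shows that the largest has density $1-O(\kappa')$. Hence $\beta=O(\kappa')$.

Finally, let $P_\phi(x,y)=W_{\phi(x)}(y)/N$. Then

$$2\theta\alpha\le\|P-P_\phi\|_1\le\|P-Q\|_1+\|Q-P_\phi\|_1\le2\kappa+2\beta.\qquad\square$$

## B. Optimality of compositional communication

This appendix proves Theorem 1. We first remove the rare events in which a message suffers very few errors. We show that each exception costs at least $K^{-o(1)}$ in the resulting game. We then show that restoring these events gains only $O(K^{-\eta}\log K)$ per exception.

**Truncation** With $t_0$ as in (4), put

$$t_1=t_0+\frac{10\log K}{\log\lambda},\qquad M=Nw_{t_1}=nK^{-10},\qquad \chi=K^{-\eta}\log K.$$

Split $W_s=W'_s+W''_s$, where $W''_s(y)=W_s(y)\mathbf 1(|y-s|<t_1)$. Then $NW'_s\le M$.

By (1), $t_1$ is at least $(1+\eta-o(1))\sqrt{\log K}$ standard deviations below $K\varepsilon$. By (2) and unimodality, $\mathbb P(Z=t)\le K^{-1-\eta}$ for all $t<t_1$, and

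$$\xi:=\mathbb P(Z<t_1)\le K^{-1/2-\eta},\qquad \zeta:=\sum_{t<t_1}\mathbb P(Z=t)\min(1,\lambda^{t-t_0})=O(\chi/K).$$

For $v\ne y_i$, define

$$\theta'=\sum_xW'_x(y)\big(\mathbf 1(x_i=y_i)-\mathbf 1(x_i=v)\big).$$

By symmetry, this does not depend on $y,i,v$. Also $|\theta'-\theta|\le\xi$.

For a receiver $g$, let $\beta(g)$ be the fraction of $y$ with $g(y)\ne y$. Let $r(g)\le K\beta(g)$ be the mean of $|g(y)-y|$. Put

$$c_g(x,s)=\sum_yW'_s(y)\,|x-g(y)|,\qquad c_0=\mathbb E[Z\mathbf 1(Z\ge t_1)].$$

Writing $\mathbb E_x$ for the uniform average over $\mathcal F$, we have

$$c_{\rm id}(x,s)=c_0+\theta'|x-s|,\qquad \mathbb E_x\,c_g(x,x)=c_0+\theta'r(g). \tag{9}$$

Call $g$ *aligned* if $\phi=\mathrm{id}$ is a minimizer in Lemma 5. Replacing $(l,g)$ by $(\phi^{-1}\circ l,\,g\circ\phi)$ aligns the receiver and changes neither the losses nor $\mathrm{exc}(l)$.

Let $\gamma=c/\Lambda$ for a small constant $c=c(d,\varepsilon)>0$. Define the gain from making $x$ an exception, with a bonus of $2\gamma$, by

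$$G_g(x)=\Big(c_g(x,x)+2\gamma-\min_{s\ne x}c_g(x,s)\Big)_+ .$$

**Lemma 6.** *For large $K$, every aligned $g$ satisfies $\mathbb E_xG_g\le\theta'r(g)-2\gamma\beta(g)$.*

*Proof.* Let $l(x)$ be a minimizing $s$ when $G_g(x)>0$, and let $l(x)=x$ otherwise. Use the notation of Appendix A and put $T=\{(x,y):|y-l(x)|<t_1\}$. If $\Delta\ne0$, then $l(x)\ne x$, or else $l(x)=x$ and $g(y)\ne y$. Thus $P(T,\Delta\ne0)\le\xi(\alpha+\beta)$.

There is $c_1>0$ such that, for all integers $\Delta$,

$$\Delta\log\lambda\ge1-\lambda^{-\Delta}+c_1\mathbf 1(\Delta\ne0).$$

The right side has $P$-mean $c_1\kappa$, because $\mathbb E_P\lambda^{-\Delta}=1$. It is also at most $(1+c_1)\mathbf 1(\Delta\ne0)$. By Lemma 5 and $\xi=o(1/\Lambda)$,

$$\mathbb E_x\,c_g(x,l(x))-c_0=\mathbb E_P[\Delta\mathbf 1_{T^c}]\ge\frac{c_1\kappa-(1+c_1)\xi(\alpha+\beta)}{\log\lambda}\ge2\gamma(\alpha+\beta).$$

Finally, $\mathbb E_xG_g=\mathbb E_x\,c_g(x,x)-\mathbb E_x\,c_g(x,l(x))+2\gamma\alpha$. Now apply (9). □

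**Properties of the training set** Let

$$U(y)=\min\Big(1,\frac Nn\sum_kW''_{x^k}(y)\Big),\qquad O_x=\{y:|y-x|<t_0\}.$$

**Lemma 7.** *For large $K$, with probability at least $1-N^{-2}$, all of the following hold.*

*(i) For all $y,i$ and $v\ne y_i$: $\ \frac Nn\sum_kW'_{x^k}(y)\big(\mathbf 1(x^k_i=y_i)-\mathbf 1(x^k_i=v)\big)\ge\theta'-K^{-2}$.*

*(ii) For all $s$: $\ \sum_yW'_s(y)U(y)=O(\chi/K)$.*

*(iii) For all $x$: $\ \sum_k|x-x^k|\,W_{x^k}(O_x)=O(\chi)$.*

*(iv) For all aligned $g$: $\ \sum_k(G_g(x^k)-\gamma)_+\le n\big(\mathbb E_xG_g+\gamma\beta(g)\big)$.*

*Proof.* Inequality (3) with $m=n$, $b=M$, $\mu=1$ and $u=K^{-2}$ has failure probability $2e^{-K^6/4}$. We use it in (i)–(iii), with a union bound over $e^{O(K)}$ events.

(i) This follows directly from the definition of $\theta'$.

(ii) The sum is at most the average of the variables

$$\sum_yW'_s(y)\min(n,NW''_{x^k}(y)).$$

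They lie in $[0,M]$ and have mean at most $\zeta$. Their average is therefore at most $\zeta+K^{-2}$.

(iii) Put $J(x')=|x-x'|\,W_{x'}(O_x)$. Then $n\,\mathbb EJ\le Kn|O_x|/N\le K\zeta$. Applying (3) to $nJ\,\mathbf 1(J\le K^{-10})$ shows that the terms with $J\le K^{-10}$ total at most $K\zeta+K^{-2}$.

Under $W_{x'}$, the distance to $x$ is a sum of $K$ independent indicators, with mean $K\varepsilon+\theta|x-x'|$. Hoeffding's inequality gives

$$W_{x'}(O_x)\le\exp\big(-2(K\varepsilon-t_0+\theta|x-x'|)^2/K\big).$$

Thus $J(x')>K^{-10}$ requires both $K\varepsilon-t_0$ and $|x-x'|$ to be less than $r_0=\sqrt K\log K$.

In that case $n\le e^{KC+o(K)}$. The expected number of training objects in a given ball of radius $r_0$ is then at most $e^{-K(\log d-C)+o(K)}$. The probability that it contains at least $k_0$ of them is at most the $k_0$-th power of this quantity. Since $C<\log d$, a large constant $k_0$ makes this at most $N^{-4}$, and we take a union bound over $x$.

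Finally, $W_{x'}(O_x)\le W_x(O_x)\le\xi$, because $W_{x'}$ is a rearrangement of $W_x$ and $O_x$ contains the largest atoms of $W_x$. The remaining terms therefore total at most $k_0r_0\xi=O(\chi)$.

(iv) Fix one of the $N+1$ possible values $\beta$ of $\beta(g)$. With $B=\{y:g(y)\ne y\}$,

$$c_g(x,s)-c_{\rm id}(x,s)=\sum_{y\in B}W'_s(y)\big(|x-g(y)|-|x-y|\big). \tag{10}$$

If $\beta M\le K^{-2}$, this is at most $1/K$ in absolute value. By (9), $G_g$ then vanishes identically. So assume $\beta M>K^{-2}$.

Draw $m=\lceil K^5\beta M\rceil$ independent uniform points $y^j\in B$. Estimate (10) by the average of

$$\beta NW'_s(y^j)\big(|x-g(y^j)|-|x-y^j|\big).$$

Apply (3) with $b=K\beta M$, $\mu=K$ and $u=\gamma/16$. With positive probability, the error is at most $\gamma/16$ for all $N^2$ pairs $(x,s)$. Assign to $g$ one list $(y^j,g(y^j))_{j\le m}$ with this property.

There are at most $N^{2m}$ lists. For each list that occurs, choose one aligned receiver $h$ assigned to it, and put $f_h=(G_h-\gamma/2)_+$. These choices do not depend on the training set. If $g$ has the same list as $h$, then $|G_g-G_h|\le\gamma/4$, so

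$$(G_g-\gamma)_+\le f_h\le G_g .$$

We have $0\le f_h\le2K$, and $\mathbb E_xf_h\le K\beta$ by Lemma 6. By (3), the probability that some $f_h$ has training average above $\mathbb E_xf_h+\gamma\beta$ is at most

$$2N^{2m}\exp\Big(-\frac{n\gamma^2\beta}{8K^2}\Big)=2\exp\Big(\beta M\big(O(K^6)-K^8\gamma^2/8\big)\Big)\le e^{-K^2}.$$

A union bound over $\beta$ finishes the proof. □

**Proof of Theorem 1** Assume (i)–(iv). Let $\mathcal L'$ be the loss with $W'$ in place of $W$. Given $l$, take a receiver $g$ attaining $\mathcal L'(l)$. We may assume that $g$ is aligned. Let $E=\{k:l(x^k)\ne x^k\}$, so that $|E|\ge\mathrm{exc}(l)$.

*The truncated game.* By (i), and since $1/K\le\gamma$,

$$\sum_kc_g(x^k,x^k)\ge nc_0+n(\theta'-K^{-2})r(g)\ge nc_0+n\big(\theta'r(g)-\gamma\beta(g)\big).$$

For $k\in E$,

$$c_g(x^k,x^k)-c_g(x^k,l(x^k))\le(G_g(x^k)-\gamma)_+-\gamma.$$

By (iv) and Lemma 6, these differences total at most $n(\theta'r(g)-\gamma\beta(g))-\gamma|E|$. Subtracting gives

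$$\mathcal L'(l)\ge nc_0+\gamma|E|\ge\mathcal L'(\mathrm{id})+\gamma|E|. \tag{11}$$

*Restoring $W''$ outside $E$.* For a finite measure $\nu$ on $\mathcal F$, put

$$\Psi(\nu)=\min_z\sum_x\nu(x)|x-z|.$$

This functional is nonnegative, increasing, and $K$-Lipschitz for $\|\cdot\|_1$. Its minimizers are given by a plurality vote in each feature. With $\delta_x$ denoting a point mass,

$$\mathcal L(l)=\sum_y\Psi\Big(\sum_kW_{l(x^k)}(y)\,\delta_{x^k}\Big).$$

Define

$$\nu_y=\sum_kW'_{x^k}(y)\delta_{x^k},\qquad \nu^l_y=\sum_kW'_{l(x^k)}(y)\delta_{x^k},\qquad \omega_y=\sum_{k\notin E}W''_{x^k}(y)\delta_{x^k},$$

$$R_y=\Psi(\nu^l_y+\omega_y)-\Psi(\nu_y+\omega_y)-\Psi(\nu^l_y)+\Psi(\nu_y).$$

Let $D_y=\|\nu^l_y-\nu_y\|_1$. The Lipschitz property gives $|R_y|\le2K\min(D_y,\|\omega_y\|_1)$. Put $a=\theta n/(4N)$ and consider three cases.

- If $D_y\le a$ and $\|\omega_y\|_1\le a$, then by (i) the point $y$ is a minimizer for all four measures. Hence $R_y=0$.
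- If $\|\omega_y\|_1>a$, then $U(y)\ge\theta/4$.
- If $\|\omega_y\|_1\le a<D_y$, then $\|\omega_y\|_1\le nU(y)/N\le4D_yU(y)/\theta$.

In every case $|R_y|\le(8K/\theta)D_yU(y)$. Since

$$D_y\le\sum_{k\in E}\big(W'_{x^k}(y)+W'_{l(x^k)}(y)\big),$$

property (ii) gives $\sum_y|R_y|=O(\chi)|E|$. By monotonicity and (11),

$$\mathcal L(l)\ge\sum_y\Psi(\nu^l_y+\omega_y)\ge\sum_y\Psi(\nu_y+\omega_y)+(\gamma-O(\chi))|E|. \tag{12}$$

*Restoring $W''$ on $E$.* Add the masses $W''_{x^k}(y)\delta_{x^k}$ to $\nu_y+\omega_y$, one index $k\in E$ at a time. At the end, the sum of the $\Psi$-values is $\mathcal L_{\rm comp}$.

Consider the step that adds $k$. The points with $t_0\le|y-x^k|<t_1$ contribute an increase of at most $K\zeta$ in total. For $y\in O_{x^k}$, the choice $z=x^k$ bounds the new value of $\Psi$, and hence its increase, by $\sum_jW_{x^j}(y)|x^j-x^k|$. By (iii), these bounds total $O(\chi)$. Therefore

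$$\mathcal L_{\rm comp}\le\sum_y\Psi(\nu_y+\omega_y)+O(\chi)|E|.$$

Since $\chi=o(\gamma)$, this and (12) give $\mathcal L(l)\ge\mathcal L_{\rm comp}+\gamma|E|/2$. This proves (a).

For (b), we may take the language to be the identity. If $U(y)<\theta/2$, then by (i) the value $y_i$ strictly wins the vote in every feature $i$. Every optimal receiver therefore outputs $y$. Averaging (ii) over $s$ shows that $U$ has mean $O(\chi/K)$, so $U\ge\theta/2$ on only an $O(\chi/K)$ fraction of messages. A fresh uniform object produces a uniform received message. Its expected loss is thus at most $K\varepsilon+O(\chi)$. □

## C. Languages that exploit a small training set

**Proof of Theorem 2** First condition on $x^1=x$ and $x^2=x'$, where $|x-x'|=2$. Since $n/N\to0$, with probability $1-o(1)$ neither object occurs again. Let $l_1$ send both objects to the message $x$, and let $l_2$ send both to $x'$. Both languages are the identity elsewhere.

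*Comparing the losses.* Let $\Psi$ be as in Appendix B, and now put

$$\nu_y=\sum_{k\ge3}W_{x^k}(y)\delta_{x^k},\qquad m_{y,i}=\max_v\nu_y\{z:z_i=v\}-\nu_y\{z:z_i=x_i\}.$$

Since $\Psi$ is computed by a vote in each feature, for every $b\ge0$,

$$\Psi(\nu_y+b\delta_x)=\Psi(\nu_y)+\sum_i\min(b,m_{y,i}).$$

Scoring the second training object against $x$ instead of $x'$, while keeping its message, changes any total loss by at most $2$. With $a=W_x(y)$ and $a'=W_{x'}(y)$, we obtain

$$\mathcal L_{\rm comp}-\frac{\mathcal L(l_1)+\mathcal L(l_2)}2\ge\sum_{y,i}I_{y,i}-4, \tag{13}$$

where

$$I_{y,i}=\min(a+a',m_{y,i})-\min(a,m_{y,i}/2)-\min(a',m_{y,i}/2)\ge0.$$

If $a'\le m_{y,i}/2\le a$, then

$$I_{y,i}=\min(a-m_{y,i}/2,\ m_{y,i}/2-a'). \tag{14}$$

*Estimating the margins.* Fix $y,i,v$, and recall that $\max_t\mathbb P(Z=t)=O(K^{-1/2})$. The probability that some $x^k$ with $k\ge3$ satisfies $|x^k-y|<t_0$ is at most

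$$\sum_{t<t_0}\mathbb P(Z=t)\lambda^{t-t_0}=O(K^{-1/2}).$$

With such objects omitted, $\frac Nn\nu_y\{z:z_i=v\}$ has variance at most

$$\sum_{t\ge t_0}\mathbb P(Z=t)\lambda^{t_0-t}=O(K^{-1/2}).$$

Its mean is $(1-\varepsilon)q+o(1)$ if $v=y_i$, and $\varepsilon q/(d-1)+o(1)$ otherwise. Here $q=\mathbb P(Z\ge t_0)\ge\frac12-o(1)$, because $t_0\le K\varepsilon$. Put $\bar m=\theta qn/N$. By Chebyshev's inequality, uniformly over $(y,i)$ with $y_i\ne x_i$,

$$\mathbb P\big(\lambda^{-1/4}\bar m\le m_{y,i}\le\lambda^{1/4}\bar m\big)=1-o(1). \tag{15}$$

*Summing over one sphere.* Choose an integer $t$ with

$$\lambda^{-3/2}w_t\le\bar m/2\le\lambda^{-1/2}w_t.$$

Then $t=t_0+O(1)$. Let $\mathcal T$ be the set of $y$ at distance $t$ from $x$ that agree with $x$ on the two features where $x$ and $x'$ differ. On $\mathcal T$ we have $a=w_t$ and $a'=\lambda^{-2}w_t$. By (14), the event in (15) implies $I_{y,i}=\Omega(w_t)$.

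There are $t|\mathcal T|$ pairs $(y,i)$ with $y\in\mathcal T$ and $y_i\ne x_i$. By Markov's inequality, with probability $1-o(1)$ the event in (15) holds for at least half of them. Moreover,

$$w_t|\mathcal T|=\mathbb P(Z=t)\binom{K-2}{t}\Big/\binom Kt=\Theta(\mathbb P(Z=t)).$$

By (1) and (2), it follows that

$$\sum_{y,i}I_{y,i}=\Omega\big(K\,\mathbb P(Z=t)\big)=\Omega\big(K^{(1-(1-\eta)^2)/2}\big)=\Omega\big(K^{\eta-\eta^2/2}\big).$$

Since $\eta<1$, inequality (13) shows that $l_1$ or $l_2$ improves on $\mathcal L_{\rm comp}$ by at least $K^{\eta/2}$. This proves the conditioned statement.

*Removing the conditioning.* Suppose that $C\ge\frac12\log d$, so $n^2\ge N$. Let $X$ count the pairs of training indices whose objects are at distance two. Then

$$\mathbb EX=\binom n2\binom K2\frac{(d-1)^2}N\to\infty.$$

The indicators of these pairs are pairwise independent, so $X\ge\mathbb EX/2$ with probability $1-o(1)$.

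Let $X'$ count the pairs at distance two for which neither merged language has the stated properties. The conditioned statement gives $\mathbb EX'=o(\mathbb EX)$. By Markov's inequality, $X'<X$ with probability $1-o(1)$, so some pair yields the required language. □

**Proof of Proposition 4** Give the objects independent uniform messages, and let

$$t=K\varepsilon+1.9\sqrt{\varepsilon(1-\varepsilon)K\log K}.$$

Let the receiver output any training object whose message is within distance $t$ of the received one, if there is such an object. A ball of radius $t$ has at most $1/w_t$ points. By (1) and (2), each object is decoded wrongly with probability at most

$$\mathbb P(Z>t)+\frac{n}{Nw_t}=O(K^{-1.8}).$$

Hence $\mathbb E\mathcal L(l)=O(nK^{-0.8})$, and $\mathcal L(l)\le n/\sqrt K$ with probability $1-o(1)$.

The probability that $l$ agrees with some compositional language on at least $n/2$ training objects is at most $K!\,(d!)^K\,2^nN^{-n/2}$. This is $o(1)$ for $n\ge K$, so some language has both properties. □
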